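# A SHORT PROOF OF ROBUST EMPIRICAL RISK MINIMIZATION ON G-SETS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Pęski extends Vapnik-Chervonenkis theory to learning problems whose observations are indexed by a set with a group action. Empirical risk minimization is robustly consistent if the $G$-dimension of the family of models contains a generic set, and for tight actions the converse holds. This paper gives a short proof of these results, for binary and for compact outcome spaces, with the original exponential rate. The proof counts shattered sets. An average over the group shows that there are few of them, and one induction shows that there are then few essentially different models. The only outside tools are the inequalities of Hoeffding and Azuma.

*Key words and phrases.* Empirical risk minimization, group actions, shattered sets.

## 1. INTRODUCTION

A statistician sees the outcomes on a small random fraction of a large set of instances and selects the model that fits them best. When is this model nearly the best on the whole set? (Pęski n.d.) answers the question for sets of instances whose shape is described by a group action. The answer depends on whether there is a *generic* set of indices, no copy of which is shattered by the models.

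The difficult half of that result is sufficiency. Its original proof rests on an entropy bound (Proposition 5 there), which takes two appendices and eleven lemmas. The argument counts copies of the generic set inside dense sets, constructs weights on tuples of indices, and reconstructs each model in stages.

The purpose of this paper is to replace that argument with two observations.

1. A shattered set contains no copy of the generic set, so it is sparse. Hence few sets are shattered (Lemma 2).
2. A family that shatters few sets splits into few cells of nearly equal models (Lemma 3).

A union bound over the cells finishes the proof. Genericity is used once, at a single explicit density. Necessity, for both kinds of outcomes, follows from one martingale estimate. No lemma of the original paper and no version of the Sauer-Shelah lemma is assumed.

The remainder of the Introduction reviews earlier work and explains the argument on an example. Section 2 sets up the model. Sections 3 and 4 state Theorems 1–4, which are numbered as in (Pęski n.d.). Section 5 proves them.

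**1.1. Earlier work on shattered sets.** I know of no other proof of these theorems for general group actions, but both observations have close predecessors.

For products of symmetric groups, (Chernikov, Palacin, and Takeuchi 2019, Proposition 3.9) bound the size of a binary family through the Zarankiewicz numbers. (Coregliano and Malliaris 2025) combine such extremal bounds with the Sauer-Shelah lemma to characterize learning of matrices and hypergraphs with finitely many labels. Lemma 2 carries this idea over to general actions by a standard average.

For binary outcomes, the second observation is the inequality of (Pajor 1985), and Lemma 3(a) repeats its usual proof. For real outcomes, shattered sets are counted in (Alon, Ben-David, Cesa-Bianchi, and Haussler 1997) and (Mendelson and Vershynin 2003). The results closest to Lemma 3(b) concern partial functions.

- (Kerr and Li 2007, Section 3) construct a descending chain of subfamilies, tracking both covering numbers and numbers of shattered sets.
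- (Alon, Hanneke, Holzman, and Moran 2021, Theorem 12) define a sequential prediction rule, show that each mistake halves the number of shattered sets, and count the possible sets of mistakes. See also (Gao, Ma, Rong, and Tran 2023) and, for covers of real-valued families, (Aiyer, Mansour, Moran, Shao, and Waknine 2026).
- (Alon, Hanneke, Moran, and Waknine 2026) obtain approximate covers from sample compression and an $\varepsilon$-net theorem.

Any of these arguments could be joined to the first observation to prove Theorem 3. I borrow the halving idea from the first two. The simplification is to state its conclusion as an inequality with a free exponent, which is preserved when a family is split in two. No chain, prediction rule, or count of mistakes is then needed. The finite net of outcomes, the final union bound, and the use of a random world for necessity all follow (Pęski n.d.).

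**1.2. Example: Netflix recommendation problem.** Let the indices be customer-movie pairs, and let the world be a rectangle with $n$ entries and both sides long. Suppose that ratings are binary and that the models shatter no $a\times b$ rectangle. Every set that holds a fixed positive fraction of the entries contains such a rectangle. Thus shattered sets have size $o(n)$, and there are only $e^{o(n)}$ of them. Now split the models by the rating they give to one entry. The numbers of sets shattered by the two parts add up to at most the number shattered by the whole. Repeating the split shows that there are only $e^{o(n)}$ different models on the rectangle.

With ratings in $[0,1]$, a split into clearly low and clearly high ratings leaves out the models in between. The remedy is to detach the side that shatters fewer sets and to keep all the other models together. This costs only a further factor $e^{o(n)}$.

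## 2. MODEL AND ASSUMPTIONS

The definitions in Sections 2–4 are those of (Pęski n.d.), in lighter notation.

**2.1. Model.** Let $I$ be an infinite set of indices, $\Xi$ a nonempty set of characteristics, and $(Y,d)$ a compact metric space of outcomes. A *loss* is a continuous function $l:Y\times Y\to[0,1]$ with $l(y,y)=0$. In the *binary case*, $Y=\{0,1\}$ and $d(y,y')=l(y,y')=|y-y'|$.

A *world* indexed by a nonempty finite $J\subseteq I$ is a pair of maps $\xi:J\to\Xi$ and $\omega:J\to Y$. Write $\Sigma(J)$ for the set of such worlds. A nonempty family of models $\mathcal M\subseteq Y^{I\times\Xi}$ matters in a world only through its restrictions
$$\mathcal M_{J,\xi}=\{\,i\mapsto\theta(i,\xi(i)) : \theta\in\mathcal M\,\}\subseteq Y^J.$$

The *sample* $H$ is a uniformly random $m$-element subset of $J$. The *risk* and the *empirical risk* of $f\in Y^J$ are
$$R(f)=\frac1{|J|}\sum_{i\in J}l(f(i),\omega(i)),\qquad R_H(f)=\frac1m\sum_{i\in H}l(f(i),\omega(i)).$$

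A *selection rule* picks a model in $\mathcal M$ using only the observations on $H$. Let $\hat f\in\mathcal M_{J,\xi}$ be the restriction of this model. It is an *$\eta$-minimizer* if $R_H(\hat f)\le\inf_{\mathcal M_{J,\xi}}R_H+\eta$. Its *excess risk* is
$$\mathcal E=R(\hat f)-\inf_{\mathcal M_{J,\xi}}R.$$

**Definition 1.** *Let $(\Sigma_k)$ be a decreasing sequence of sets of worlds. Empirical risk minimization (ERM) is* consistent robustly to $(\Sigma_k)$ *if, for all $\varepsilon,\eta>0$ and $\gamma\in(0,1]$, $\eta$-minimizers on samples of size $m=\lceil\gamma|J|\rceil$ satisfy*
$$\lim_{k\to\infty}\ \sup_{(\xi,\omega)\in\Sigma_k}P(\mathcal E>\varepsilon+\eta)=0.$$
*In the binary case, take $\eta=0$.*

**2.2. Permutations.** Throughout, a group $G$ acts transitively on $I$. A *copy* of $T\subseteq I$ is a set $gT$ with $g\in G$.

**Definition 2.** *A nonempty finite $U\subseteq I$ is* local *if, whenever $T$ and $gT$ both lie in $U$, some $h\in G$ satisfies $hU=U$ and $hT=gT$. A* generating sequence *is an increasing sequence $(I_k)$ of local sets such that every finite set has a copy inside some $I_k$.*

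The action is assumed to be *locally generated*, which means that a generating sequence exists. Since $I$ is infinite, $|I_k|\to\infty$. By conjugation, a copy of a local set is local. Taking $T$ to be a singleton shows that the stabilizer of a local set acts transitively on it.

**Definition 3.** *A finite $S\subseteq I$ is* generic *if for each $\alpha>0$ there is a local $U$ such that every $D\subseteq U$ with $|D|\ge\alpha|U|$ contains a copy of $S$. The action is* tight*, with constant $\kappa>0$, if every local $U$ has a generic subset of size at least $\kappa|U|$.*

**2.3. Acceptable sequences.** The sequence $(\Sigma_k)$ is *acceptable* if, for some generating sequence $(I_k)$, every world in $\Sigma_k$ is indexed by a local set that contains a copy of $I_k$. Call it *full* if, in addition, $\Sigma(gI_k)\subseteq\Sigma_k$ for all $g$ and $k$. The rectangular worlds with both sides at least $k$ form a full sequence.

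## 3. DIMENSION AND RESULTS WHEN $Y=\{0,1\}$

**3.1. $G$-dimension.** The *$G$-dimension* $\dim_G\mathcal M$ is the collection of finite $S\subseteq I$ such that $\mathcal M_{A,\xi}\ne\{0,1\}^A$ for every copy $A$ of $S$ and every $\xi:A\to\Xi$.

**3.2. Sufficient conditions for learning.**

**Theorem 1.** *For all $\varepsilon,\gamma>0$ and every generic $S$, there is a local $U$ with the following property. If $S\in\dim_G\mathcal M$ and $V$ is a local set containing a copy of $U$, then in every world in $\Sigma(V)$, for every sample size $m\ge\gamma|V|$, every $0$-minimizer satisfies*
$$P(\mathcal E>\varepsilon)\le\exp\left(-\tfrac14\gamma\varepsilon^2|V|\right).\tag{3.1}$$
*Consequently, if $\dim_G\mathcal M$ contains a generic set, ERM is consistent robustly to every acceptable sequence.*

The proof identifies $U$. Any set supplied by Definition 3 will do, provided that $\alpha\in(0,1)$ and $(1+\alpha)\alpha^{-\alpha}\le e^{\gamma\varepsilon^2/4}$.

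**3.3. Necessary conditions.**

**Theorem 2.** *Let the action be tight with constant $\kappa$, and let $\dim_G\mathcal M$ contain no generic set. Take $0<\varepsilon<\kappa/2$, a nonempty finite $J\subseteq I$, a sample size $m\le\frac16(\kappa-2\varepsilon)|J|$, and any selection rule. Then there is a world indexed by a copy of $J$ in which*
$$P(\mathcal E\le\varepsilon)\le\exp\left(-\tfrac1{32}(\kappa-2\varepsilon)^2|J|\right).\tag{3.2}$$

The original statement allows every $\varepsilon>0$. Some upper limit on $\varepsilon$ is needed, because $\mathcal E\le1$. The original proof covers $\varepsilon\le\kappa/12$, which lies within the range above.

## 4. DIMENSION AND RESULTS WHEN $Y$ IS COMPACT

**4.1. $(G,\delta)$-dimension.** Fix $\delta>0$. An outcome $y$ is *near* a center $c\in Y$ if $d(y,c)\le\delta$, and *far* from it if $d(y,c)\ge2\delta$. A family $F\subseteq Y^J$ *shatters* $A\subseteq J$ *at* $c$ if, for every $B\subseteq A$, some $f\in F$ is near $c$ on $B$ and far from $c$ on $A\setminus B$.

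Let $s_c(F)$ be the number of sets that $F$ shatters at $c$. Subsets of shattered sets are shattered. A nonempty family shatters the empty set, so it has $s_c(F)\ge1$.

**Definition 4.** *The* $(G,\delta)$-dimension $\dim_{(G,\delta)}\mathcal M$ *is the collection of finite $S\subseteq I$ such that no copy $A$ of $S$ is shattered by any $\mathcal M_{A,\xi}$ at any center.*

In the binary case I always take $\delta=1/4$. Then "near" means equal, "far" means different, and $\dim_{(G,\delta)}\mathcal M=\dim_G\mathcal M$.

**4.2. Sufficient and necessary conditions for learning.**

**Theorem 3.** *For every loss and every $\varepsilon>0$, there is $\delta>0$ such that, for every $\gamma>0$ and every generic $S$, some local $U$ has the following property. If $S\in\dim_{(G,\delta)}\mathcal M$ and $V$ is a local set containing a copy of $U$, then in every world in $\Sigma(V)$, for every $m\ge\gamma|V|$ and $\eta\ge0$, every $\eta$-minimizer satisfies*
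$$P(\mathcal E>\varepsilon+\eta)\le\exp\left(-\tfrac14\gamma\varepsilon^2|V|\right).\tag{4.1}$$
*Consequently, if $\dim_{(G,\delta)}\mathcal M$ contains a generic set for each $\delta>0$, ERM is consistent robustly to every acceptable sequence.*

Thus the rate is the same as for binary outcomes. The converse also keeps its constants.

**Theorem 4.** *Let the action be tight with constant $\kappa$. If $\dim_{(G,\delta)}\mathcal M$ contains no generic set for some $\delta>0$, then there is a loss for which the conclusion of Theorem 2 holds, for all $\varepsilon$, $J$, $m$ and selection rules allowed there.*

**Corollary 1.** *Let the action be tight and let $(\Sigma_k)$ be a full acceptable sequence. ERM is consistent robustly to $(\Sigma_k)$ for every loss if and only if $\dim_{(G,\delta)}\mathcal M$ contains a generic set for each $\delta>0$. In the binary case, it is consistent if and only if $\dim_G\mathcal M$ contains a generic set.*

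*Proof.* Theorems 1 and 3 give sufficiency. For necessity, apply Theorem 2 or 4 with $\varepsilon=\kappa/4$, $J=I_k$ and $m=\lceil\kappa|I_k|/24\rceil$, for large $k$. This gives worlds in $\Sigma_k$ with $P(\mathcal E>\kappa/4)\to1$, contrary to Definition 1. □

## 5. PROOFS

I use two standard inequalities, valid for $t>0$.

**(H)** (Hoeffding 1963, Theorems 2 and 4). Draw $m$ entries uniformly without replacement from a finite list of numbers in $[-1,1]$. Their mean falls below the mean of the list by $t$ or more with probability at most $e^{-mt^2/2}$.

**(A)** (Azuma 1967). If $Z$ is a sum of at most $n$ martingale differences with values in $[-1,1]$, then $P(Z\le-tn)\le e^{-nt^2/2}$.

**5.1. Combinatorial results.**

**Lemma 1.** *If $V$ is local and $A,B\subseteq V$, then some copy of $B$ meets $A$ in at least $|A||B|/|V|$ points.*

*Proof.* The stabilizer of $V$ induces a finite transitive group of permutations of $V$. A uniformly random element $h$ of this group sends each point to a uniformly random point. Hence $|A\cap hB|$ has mean $|A||B|/|V|$. □

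**Lemma 2.** *For every generic $S$ and $\beta>0$, there is a local $U$ such that*
$$s_c(\mathcal M_{V,\xi})\le e^{\beta|V|}$$
*for all $c$ and $\xi$, whenever $S\in\dim_{(G,\delta)}\mathcal M$ and $V$ is a local set containing a copy of $U$.*

*Proof.* Choose $\alpha\in(0,1)$ so small that $(1+\alpha)\alpha^{-\alpha}\le e^\beta$, and take $U$ from Definition 3. Let $n=|V|$, and suppose that $A\subseteq V$ has $|A|\ge\alpha n$. By Lemma 1, $|g^{-1}A\cap U|=|A\cap gU|\ge\alpha|U|$ for some $g$. So $g^{-1}A$ contains a copy of $S$, and so does $A$. Therefore $A$ is not shattered.

Every shattered set thus has fewer than $\alpha n$ points, and
$$s_c(\mathcal M_{V,\xi})\le\sum_{A\subseteq V}\alpha^{|A|-\alpha n}=\big((1+\alpha)\alpha^{-\alpha}\big)^n\le e^{\beta n}.\qquad\square$$

**Lemma 3.** *Let $F\subseteq Y^J$ be nonempty. Fix the center $c$ and write $s=s_c$.*

*(a) In the binary case, $|F|\le s(F)$.*

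*(b) In general, let $p>0$ and suppose that $F$ shatters at most $r$ singletons. Then $F$ can be partitioned into at most*
$$s(F)^p\,(1+2^{-p})^r$$
*cells, none of which shatters a singleton.*

*Proof.* If $F$ shatters no singleton, it is itself a cell, and in the binary case it has one element. Both claims then follow from $s(F)\ge1$.

Otherwise, let $\{i\}$ be shattered. Let $F_0$ consist of the members of $F$ that are near $c$ at $i$, and $F_1$ of those that are far from $c$ at $i$. Both are nonempty. A set $A$ shattered by $F_0$ or by $F_1$ omits $i$ and is shattered by $F$. If both shatter $A$, then $F$ also shatters $A\cup\{i\}$. Hence
$$s(F_0)+s(F_1)\le s(F).\tag{5.1}$$

(a) Here $|F|=|F_0|+|F_1|$, so (5.1) gives the claim by induction on $|F|$.

(b) Use induction on $r$. By (5.1), one of $F_0,F_1$, call it $F'$, has $s(F')\le s(F)/2$. Also $s(F\setminus F')\le s(F)$. The families $F'$ and $F\setminus F'$ are nonempty and neither shatters $\{i\}$, so each shatters at most $r-1$ singletons. Partitioning them separately gives at most
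$$\big(2^{-p}s(F)^p+s(F)^p\big)(1+2^{-p})^{r-1}=s(F)^p(1+2^{-p})^r$$
cells. □

**5.2. Proof of Theorem 1.** The union bound is stated so that it also serves for Theorem 3.

**Lemma 4.** *Suppose that $F=\mathcal M_{J,\xi}$ is partitioned into $N$ nonempty cells, and that the losses of any two members of a cell differ by at most $\rho$ at each index. Then, for $t>0$, every $\eta$-minimizer satisfies*
$$P(\mathcal E>\eta+2\rho+t)\le Ne^{-mt^2/2}.$$

*Proof.* Let $f^*$ minimize $R$ over the closure of $F$ in the compact space $Y^J$. By continuity, $R(f^*)=\inf_FR$ and $R_H(\hat f)\le R_H(f^*)+\eta$. Fix a representative of each cell. If $\mathcal E>\eta+2\rho+t$, the representative $\tau$ of the cell of $\hat f$ satisfies
$$R(\tau)-R(f^*)>\eta+\rho+t,\qquad R_H(\tau)-R_H(f^*)\le\eta+\rho.$$
For fixed $\tau$, this has probability at most $e^{-mt^2/2}$, by (H) applied to the numbers $l(\tau(i),\omega(i))-l(f^*(i),\omega(i))$. Sum over the representatives. □

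To prove Theorem 1, take $U$ from Lemma 2 with $\beta=\gamma\varepsilon^2/4$. By Lemma 3(a), $|\mathcal M_{V,\xi}|\le e^{\gamma\varepsilon^2|V|/4}$. Lemma 4 with one-element cells, $\rho=\eta=0$ and $t=\varepsilon$ gives (3.1).

Now let $(\Sigma_k)$ be acceptable. For large $k$, the set $I_k$ contains a copy of $U$. Then (3.1) applies to every world in $\Sigma_k$, with $|V|\ge|I_k|\to\infty$. This proves consistency. □

**5.3. Proof of Theorem 3.** By uniform continuity, choose $\delta>0$ such that $d(y,y')\le3\delta$ implies $|l(y,z)-l(y',z)|\le\varepsilon/8$ for all $z$. By compactness, choose $K$ centers such that every outcome is near one of them. Put $b=\gamma\varepsilon^2/(64K)$, choose $p>0$ with $2^{-p}\le b$, and take $U$ from Lemma 2 with $\beta=b/p$.

Let $F=\mathcal M_{V,\xi}$ and $n=|V|$. For each of the $K$ centers $c$, Lemma 3(b) with $r=n$ partitions $F$ into at most
$$s_c(F)^p(1+2^{-p})^n\le e^{2bn}$$
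cells. The common refinement of these partitions has at most $e^{2Kbn}=e^{\gamma\varepsilon^2n/32}$ cells.

Let $f,f'$ lie in the same cell of the refinement, and let $i\in V$. The outcome $f(i)$ is near one of the $K$ centers, say $c$. The cell does not shatter $\{i\}$ at $c$, so $f'(i)$ is not far from $c$. Hence $d(f(i),f'(i))<3\delta$. Lemma 4 therefore applies with $\rho=\varepsilon/8$ and $t=3\varepsilon/4$, and gives
$$P(\mathcal E>\varepsilon+\eta)\le\exp\left(\tfrac1{32}\gamma\varepsilon^2n-\tfrac9{32}\gamma\varepsilon^2n\right).$$
This is (4.1). Consistency follows as in Section 5.2. □

**5.4. Proof of Theorems 2 and 4.** I first choose the loss, then the index set, and finally the outcomes.

*The loss.* Take a generating sequence $(I_k)$. Each $I_k$ has a generic subset of size at least $\kappa|I_k|$, and by assumption some copy of that subset is shattered. So there are a copy $V_k$ of $I_k$ and a set $A_k\subseteq V_k$ with $|A_k|\ge\kappa|V_k|$ that is shattered by some $\mathcal M_{A_k,\xi_k}$ at some center $c_k$. By compactness, there is $c\in Y$ with $d(c_k,c)\le\delta/3$ for infinitely many $k$. Keep only these $k$, and define
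$$\varphi(y)=\min\{1,\max\{0,\,3d(y,c)/\delta-4\}\},\qquad l(y,y')=|\varphi(y)-\varphi(y')|.$$
In the binary case this is the usual loss, so Theorem 2 is a special case of what follows.

The function $\varphi$ equals $0$ near $c_k$ and $1$ far from $c_k$. Both values occur, since $A_k$ is nonempty. Fix $y_0,y_1$ with $\varphi(y_0)=0$ and $\varphi(y_1)=1$. Then
$$l(y,y_0)+l(y,y_1)=1\quad\text{for all }y\in Y.\tag{5.2}$$

*The index set.* Let $n=|J|$, and take $k$ so large that $V_k$ contains a copy of $J$. By Lemma 1, $J$ may be replaced by a copy for which $A=A_k\cap J$ has at least $\kappa n$ points. Let $\xi:J\to\Xi$ agree with $\xi_k$ on $A$. Because $A$ is shattered, for each $\omega\in\{y_0,y_1\}^J$ there is $f_\omega\in\mathcal M_{J,\xi}$ with zero loss on $A$. Choose it so that it depends only on $\omega|_A$. Then
$$n\mathcal E\ge\sum_{i\in J}D_i,\qquad\text{where } D_i=l(\hat f(i),\omega(i))-l(f_\omega(i),\omega(i))\in[-1,1].$$

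*The outcomes.* Draw $\omega$ uniformly from $\{y_0,y_1\}^J$, independently of $H$. Condition on $H$ and $\omega|_H$, which fixes $\hat f$. Reveal the remaining outcomes one at a time, beginning with those on $A\setminus H$.

For $i\in A\setminus H$, we have $D_i=l(\hat f(i),\omega(i))\in[0,1]$, and its conditional mean is $1/2$ by (5.2). At each later index $f_\omega$ is also fixed, so $D_i$ has conditional mean $0$. Thus
$$Z=\sum_{i\in A\setminus H}\left(D_i-\tfrac12\right)+\sum_{i\in J\setminus(A\cup H)}D_i$$
is a sum of at most $n$ martingale differences in $[-1,1]$.

Put $t=(\kappa-2\varepsilon)/4$, so that $3m/2\le tn$. The indices in $H$ contribute at least $-m$ to $\sum_iD_i$, and therefore
$$n\mathcal E\ge-m+\tfrac12(\kappa n-m)+Z\ge(\varepsilon+t)n+Z.$$
By (A), the event $\mathcal E\le\varepsilon$ has probability at most $e^{-nt^2/2}$ over the joint choice of $H$ and $\omega$. Hence some fixed $\omega$ satisfies the same bound over $H$ alone. This is (3.2). □
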